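# Minimax Calibration: Optimal Rates for Context-Aware Low-Rank Approximation with Bounded Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-aware low-rank approximation fits a compressed layer to a finite calibration set, but the layer is then used on new inputs. Parkina and Rakhuba observed that the ridge penalty in their COALA method improves the compressed network. We ask how accurate any method can be on new inputs, and whether this penalty is the right one.

For independent calibration sequences with bounded activations, we determine the minimax excess error up to an absolute constant, as an explicit function of the singular values of the weight matrix. The result concerns distributions whose optimal error at half the target rank is at most a given level. It covers all levels up to the worst-case error of plain SVD at twice the rank, and all sample sizes at which a small relative error is possible. The formula contains no spectral gap, dimension or logarithm. Regularized COALA attains it, also under bounded covariance shift and small backward error in the QR factorization, while unregularized methods can miss it by an arbitrarily large factor. Over all bounded distributions, with at least as many sequences as the rank, we prove optimality for every weight matrix up to logarithmic factors.

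## 1 Introduction

Low-rank approximation is a standard way to reduce the size of a trained network. Context-aware methods [1–4] replace a weight matrix $W\in\mathbb R^{m\times n}$ by a matrix $W'$ of rank at most $r$ that fits a matrix $X$ of recorded activations. The COALA framework [1] solves

$$\min_{\operatorname{rank}(W')\le r}\ \|(W-W')X\|_F^2+\mu\|W-W'\|_F^2 \tag{1}$$

with one QR factorization and one SVD. Its authors report that $\mu>0$ gives better models, and they prove that the solution converges as $\mu\to0$ when there is a spectral gap.

The purpose of the penalty is to reduce the error on inputs that were not recorded. Three things separate this error from the one in (1).

**Limited data.** A rare activation can be missing from the sample and still matter, because $W$ amplifies it.

**Change of context.** A model is often calibrated on one corpus and used on another.

**Finite precision.** The activations are summarized by a Gram matrix or a triangular factor, and this summary is rounded.

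We show that one formula describes all three effects. Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $W$. Suppose that there are $N$ independent sequences, that activations have norm at most $B$, and that the change of context has size at most $\rho$. Let $\ell$ bound the optimal error at rank $\lfloor r/2\rfloor$. Put $\delta=\max\{B/\sqrt N,\rho\}$ and

$$\Phi=\sum_{j=1}^r\min\Big\{\frac{\ell}{r},\ \delta\sigma_j\sqrt{\frac{\ell}{r}}\Big\}. \tag{2}$$

We prove the following results.

- For $\ell\le B^2\sigma_{2r}^2$, every method has worst-case excess error at least a constant times $\Phi$. Whenever $\Phi\le\ell/8$, COALA with $\mu=\delta^2$ matches this bound, and it tolerates a QR backward error of $\delta/2$ (Theorem 1). This determines the number of sequences needed (Corollary 1).
- Without any condition on $\ell$, COALA is minimax up to logarithmic factors for every $W$, provided that $\rho=0$ and $N\ge r$ (Theorem 2).
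- In the setting of the first item, with $\rho=0$ and $N\ge 2r\ge4$, removing the penalty adds a term of exact order $B^2N^{-1}\sum_{j\le r}\sigma_j^2$ (Theorem 3).
- Against a worst-case perturbation of known size, COALA is within a factor 3 of the best possible excess error on every individual input (Theorem 4).

## 2 Related Work

DRONE [2] and SVD-LLM [3] solve (1) with $\mu=0$, and CorDA [4] uses the square of the Gram matrix as its weight. The algorithm we analyze is the one in [1]. Our contribution is its analysis and the choice of $\mu$.

The closest result in network compression is due to George and Saab [5], who study the quantizer OPTQ. For bounded activations, they bound the population error by a multiple of the regularized calibration error when $\mu$ is at least of order $B^2\log n/N$. Their inequality also applies to (1). It keeps the whole penalty $\mu\|W-W'\|_F^2$, which can grow with the dimension, and it does not identify the best achievable error.

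Our problem can be viewed as principal component analysis of the outputs $Wx$, which lie in a known ellipsoid. The gap-free bounds of [6, 7] give a worst-case excess error $O(B^2\sigma_1^2\sqrt{r/N})$. The small-loss bounds for online PCA [8] also scale with the largest output norm. Sharper results assume sub-Gaussian data [9, 10] or a spectral gap [11]. In contrast, (2) stays bounded as $\sigma_1\to\infty$, and Theorem 3 shows that ordinary PCA does not satisfy such a bound. We borrow the idea of measuring perturbations relative to a regularized covariance from [9, 12], and the choice of the scale $\ell/r$ from [13]. Our minimax lower bounds use Assouad's method [14].

The connection between ridge penalties and robustness is classical for least squares [15], and worst-case PCA over several domains is studied in [16]. Theorem 4 adapts the midpoint argument for minimax regret [17] to a non-symmetric set of covariances.

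## 3 Weighted Low-Rank Approximation from a Sample

We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. Eigenvalues $\lambda_j$ and singular values $s_j$ are listed in decreasing order and padded with zeros. The left and right singular vectors of $W$ are $u_j$ and $z_j$. Throughout, $1\le r<\min(m,n)$, $h=\lfloor r/2\rfloor$ and $q=\lfloor r/8\rfloor$.

For $A\succeq0$, put $\|v\|_A=(v^\top Av)^{1/2}$ and

$$L_A(W')=\operatorname{tr}\big((W-W')A(W-W')^\top\big),\qquad \operatorname{opt}_r(A)=\sum_{j>r}\lambda_j(WAW^\top).$$

Let $P_A$ be the orthogonal projector onto $r$ leading eigenvectors of $WAW^\top$, with ties broken arbitrarily. By [1, Proposition 1], the matrix $W_A=P_AW$ minimizes $L_A$ at rank $r$, and the minimum is $\operatorname{opt}_r(A)$. The *excess error* under a test covariance $\Sigma$ is

$$\mathcal E_\Sigma(W')=L_\Sigma(W')-\operatorname{opt}_r(\Sigma).$$

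All covariances in this paper are uncentered second moments. We compare them in the metric

$$d(A,A')=\max_{\|v\|=1}\big|\,\|v\|_A-\|v\|_{A'}\big|.$$

For example, $d\big(XX^\top,(X+E)(X+E)^\top\big)\le\|E\|_2$ and $d(A,A+\delta^2I)\le\delta$.

A *calibration sequence* is a random matrix $X_i\in\mathbb R^{n\times k}$ whose columns are $k$ activations divided by $\sqrt k$. The sequences $X_1,\dots,X_N$ are independent and identically distributed, with $\|X_i\|_F\le B$. The length $k$ and the dependence within a sequence are arbitrary. After an RMS normalization whose gains are folded into $W$, the bound holds with $B=\sqrt n$. Put

$$X=N^{-1/2}[X_1\ \cdots\ X_N],\qquad \widehat\Sigma=XX^\top,\qquad \Sigma_c=\mathbb E\widehat\Sigma .$$

Then $W_{\widehat\Sigma+\mu I}$ solves (1).

**Definition 1.** The class $\mathcal D(\ell)$ consists of all such distributions, together with test covariances $\Sigma\succeq0$, for which

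$$\operatorname{opt}_h(\Sigma_c)\le\ell\qquad\text{and}\qquad d(\Sigma,\Sigma_c)\le\rho .$$

A *method* is a possibly randomized map from the sample to matrices of rank at most $r$. It may depend on $W,B,\rho,\ell$. Its risk is $\mathcal R_\ell(\widehat W)=\sup_{\mathcal D(\ell)}\mathbb E\,\mathcal E_\Sigma(\widehat W)$.

Algorithm 1 is the method of [1] with our choice of $\mu$. It does not need to know $\ell$.

> **Algorithm 1. COALA with the minimax penalty**
>
> **Input:** $W$, $X$, $N$, $r$, $B$, $\rho$.
> 1. Set $\delta=\max\{B/\sqrt N,\rho\}$ and $\widetilde X=[X\ \ \delta I]$.
> 2. Compute the triangular factor $R$ in a QR factorization of $\widetilde X^\top$.
> 3. Compute the first $r$ left singular vectors $U_r$ of $WR^\top$.
> 4. Return the factors $U_r$ and $U_r^\top W$.

## 4 Optimal Rates

Call a symmetric matrix $A$, which may depend on the sample, *admissible* if

$$A\succeq\tfrac14\delta^2I\qquad\text{and}\qquad d(A,\widehat\Sigma)\le2\delta. \tag{3}$$

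In particular, $\widehat\Sigma+\mu I$ is admissible for $\delta^2/4\le\mu\le4\delta^2$.

**Theorem 1.** Let $W$ be arbitrary, let $\ell>0$, and define $\Phi$ by (2).

(a) Suppose that

$$\delta\sigma_{q+1}\le\sqrt{\ell/r}. \tag{4}$$

Then $\mathcal R_\ell(W_A)\lesssim\Phi$ for every admissible $A$.

(b) Suppose that $\ell\le B^2\sigma_{2r}^2$. Then $\mathcal R_\ell(\widehat W)\gtrsim\Phi$ for every method. This already holds for sequences of length one and test covariances with $\ell/12\le\operatorname{opt}_r(\Sigma)\le\ell$.

*Proof.* See Appendices B and C. ∎

If (4) fails, then $\Phi\ge(q+1)\ell/r>\ell/8$. So, in the range of (b), condition (4) excludes only cases in which every method has a constant relative excess error. The quantity $B^2\sigma_{2r}^2$ is the worst-case error of plain SVD at rank $2r-1$, which uses no data.

**Corollary 1.** Let $\rho=0$, $0<\ell\le B^2\sigma_{2r}^2$ and $0<\varepsilon\le1/16$. Define

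$$N_\varepsilon=\frac{B^2}{\varepsilon^2r\ell}\Big(\sum_{\varepsilon r<j\le r}\sigma_j\Big)^2 .$$

If $N\ge N_\varepsilon$, then Algorithm 1 has risk $\lesssim\varepsilon\ell$. If $N\le N_\varepsilon$, then every method has risk $\gtrsim\varepsilon\ell$.

*Proof.* Put $a=\delta\sqrt{r/\ell}$, so that $\Phi=(\ell/r)\sum_{j\le r}\min\{1,a\sigma_j\}$. The inequality $N\ge N_\varepsilon$ says that $a\sum_{\varepsilon r<j\le r}\sigma_j\le\varepsilon r$. It gives $\Phi\le2\varepsilon\ell\le\ell/8$, so (4) holds and Theorem 1(a) applies.

Conversely, suppose that $\Phi<\varepsilon\ell$. Then $a\sigma_j<1$ for all $j>\varepsilon r$. Hence $a\sum_{\varepsilon r<j\le r}\sigma_j<\varepsilon r$, that is, $N>N_\varepsilon$. Thus $N\le N_\varepsilon$ implies $\Phi\ge\varepsilon\ell$, and Theorem 1(b) applies. ∎

The sample complexity is therefore governed by a trimmed nuclear norm of $W$. It does not depend on the largest $\lfloor\varepsilon r\rfloor$ singular values.

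### 4.1 Arbitrary Bounded Distributions

We now remove the level $\ell$. Put $\zeta_i=B^2/\sum_{j\le i}\sigma_j^{-2}$, with $\zeta_i=0$ if $\sigma_i=0$, and

$$\Psi=\max_{1\le s\le r}\ \sum_{j=1}^s\min\Big\{\zeta_{r+s},\ B\sigma_j\sqrt{\zeta_{r+s}/N}\Big\}.$$

**Theorem 2.** Let $W$ be arbitrary, $\rho=0$, $N\ge r$ and $\mu=108B^2\log(2nN)/N$. Then

$$\Psi\ \lesssim\ \inf_{\widehat W}\mathcal R_\infty(\widehat W)\ \le\ \mathcal R_\infty(W_{\widehat\Sigma+\mu I})\ \lesssim\ \Psi\,\log(2r)\log(2nN).$$

*Proof.* See Appendices C and D. ∎

If $\sigma_{2r}\ge\sigma_{q+1}/\beta>0$, then Algorithm 1 is optimal in this setting up to a factor $O(\beta^2)$, with no logarithms. Indeed, every bounded distribution lies in $\mathcal D(B^2\sigma_{q+1}^2)$, where (4) follows from $N\ge r$. It remains to compare with Theorem 1(b) at $\ell=B^2\sigma_{2r}^2$.

## 5 The Role of Regularization

**Theorem 3.** Let $\rho=0$, $N\ge2r\ge4$ and $0<\ell\le B^2\sigma_{2r}^2$, and assume (4). Then the unregularized solution satisfies

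$$\mathcal R_\ell(W_{\widehat\Sigma})\asymp\Phi+\frac{B^2}{N}\sum_{j\le r}\sigma_j^2 .$$

The lower bound holds for every method that returns a minimizer of $L_{\widehat\Sigma^\alpha}$ at rank $r$, for any $\alpha>0$.

*Proof.* See Appendix E. ∎

The cases $\alpha=1$ and $\alpha=2$ are the objectives of [2, 3] and of [4], respectively. Since $\Phi\le\ell$, their risk divided by the minimax risk tends to infinity with $\sigma_1$. Appendix F gives a polynomial separation in sample size and shows that the order of $\mu$ in Algorithm 1 is necessary.

**Can another method do much better on a particular input?** The preceding theorems take a supremum over distributions. For deterministic uncertainty we can compare methods on each input separately.

**Theorem 4.** Fix any $W$, $r$, $\widehat\Sigma\succeq0$ and $\rho\ge0$. Let $\mathcal U=\{\Sigma\succeq0: d(\Sigma,\widehat\Sigma)\le\rho\}$ and $A=\widehat\Sigma+\frac12\rho^2I$. For every random matrix $W'$ of rank at most $r$,

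$$\max_{\Sigma\in\mathcal U}\mathcal E_\Sigma(W_A)\le3\sup_{\Sigma\in\mathcal U}\mathbb E\,\mathcal E_\Sigma(W').$$

*Proof.* Take $\Sigma\in\mathcal U$ and put $\Sigma'=(3A-\Sigma)/2$. Let $v$ be a unit vector and $s=\|v\|_{\widehat\Sigma}$. Since $(s-\rho)_+^2\le v^\top\Sigma v\le(s+\rho)^2$, we have

$$(s-\rho/2)^2\le v^\top\Sigma'v\le\tfrac32s^2+\tfrac34\rho^2-\tfrac12(s-\rho)_+^2\le(s+\rho)^2 .$$

Thus $\Sigma'\in\mathcal U$. The matrix $W_A$ minimizes $3L_A=L_\Sigma+2L_{\Sigma'}$, so

$$\mathcal E_\Sigma(W_A)\le\mathcal E_\Sigma(W_A)+2\mathcal E_{\Sigma'}(W_A)\le\mathcal E_\Sigma(W')+2\mathcal E_{\Sigma'}(W').$$

Taking expectations completes the proof. ∎

## 6 Stability

A backward stable QR factorization in Algorithm 1 returns $R$ with $R^\top R=(\widetilde X+E)(\widetilde X+E)^\top$ for a small matrix $E$ [18, Chapter 19]. If $\|E\|_2\le\delta/2$, then $R^\top R$ satisfies (3). Such rounding errors therefore leave the optimal rate unchanged.

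The next statement supports the preference in [1] for factors over Gram matrices. Its lower bound applies to every way of processing the Gram matrix, including those that avoid inversion.

**Proposition 1.** Let $0<\ell\le B^2\sigma_{2r}^2$, $\varepsilon_m>0$ and $a_j=B\sigma_j\sqrt{r/\ell}$. Let $\Sigma\succeq0$ range over the matrices with $\operatorname{tr}\Sigma\le B^2$ and $\operatorname{opt}_h(\Sigma)\le\ell$.

(a) If $d(R^\top R,\Sigma)\le\varepsilon_mB$ and $\varepsilon_ma_{q+1}\le1$, then $A=R^\top R+\varepsilon_m^2B^2I$ gives

$$\mathcal E_\Sigma(W_A)\lesssim\frac\ell r\sum_{j\le r}\min\{1,\varepsilon_ma_j\}.$$

(b) A method that receives only a matrix $G$ with $\|G-\Sigma\|_2\le\varepsilon_mB^2$ has worst-case expected excess error

$$\gtrsim\frac\ell r\sum_{j\le r}\min\{1,\varepsilon_ma_j^2\}.$$

*Proof.* For (a), apply Theorem 1(a) with $X_i=\Sigma^{1/2}$, $\rho=\varepsilon_mB$ and $N\ge\varepsilon_m^{-2}$. For (b), see Appendix C. ∎

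The numbers $a_j$ act as condition numbers for the excess error, and passing to the Gram matrix squares them.

## 7 Limitations

Our results concern the squared output error of a layer, not the accuracy of a network on a task. The bound $B$ can be pessimistic for unnormalized activations. The constants are not optimized, and we report no experiments. Theorem 1 defines its class through the error at half the rank, and Theorem 2 removes this restriction at a logarithmic cost. Section 6 treats normwise errors in the calibration summary and assumes that the later steps are exact.

## 8 Conclusion

For bounded activations, we have identified the best accuracy that context-aware low-rank approximation can reach on new inputs: up to constants in the regime of Theorem 1, and up to logarithms in that of Theorem 2. The ridge penalty of COALA attains this accuracy with a parameter that does not depend on $W$ or $r$. Unregularized methods in general do not.

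## A Basic Inequalities

We write $\langle Y,Z\rangle=\operatorname{tr}(Y^\top Z)$ and $\|Y\|_{(r)}=\sum_{j\le r}s_j(Y)$. The positive part of a symmetric matrix $Y$ is $Y_+$. Besides the Courant–Fischer and Ky Fan principles, we use the following facts [19, 20].

- **Interlacing.** If $C\succeq0$ and $\Pi$ is an orthogonal projector of codimension at most $p$, then $\lambda_{i+p}(C)\le\lambda_i(\Pi C\Pi)\le\lambda_i(C)$.
- **Weyl's majorant theorem.** For a square matrix $Y$, the sum of the $r$ largest moduli of its eigenvalues is at most $\|Y\|_{(r)}$.
- **Von Neumann's inequality.** We have $\langle Y,Z\rangle\le\sum_js_j(Y)s_j(Z)$. In particular, $\operatorname{tr}(Y^2)\le\|Y\|_F^2$.
- **Matrix Bernstein inequality.** Let $\xi_i$ be independent, centered, symmetric $n\times n$ matrices with $\|\xi_i\|_2\le b$ and $\|\sum_i\mathbb E\xi_i^2\|_2\le\nu$. Then $\mathbb P(\|\sum_i\xi_i\|_2\ge x)\le2n\exp\big(-x^2/(2\nu+2bx/3)\big)$.

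## B Proof of the Upper Bound

Put $\theta=\ell/r$, $\varphi=\Phi/\theta$ and $\gamma=\delta/2$. Consider the four positive semidefinite matrices

$$\Sigma_0=\Sigma,\qquad\Sigma_1=\Sigma_c,\qquad\Sigma_2=\widehat\Sigma,\qquad\Sigma_3=A-\gamma^2I,$$

and let $C_i=W\Sigma_iW^\top$. Both $d(\Sigma_0,\Sigma_1)$ and $d(\Sigma_2,\Sigma_3)$ are at most $5\gamma$. Since $(X_iX_i^\top)^2\preceq B^2X_iX_i^\top$, the sampling error $\Delta=\Sigma_2-\Sigma_1$ satisfies

$$\mathbb E\Delta^2\preceq\delta^2\Sigma_1. \tag{5}$$

We change coordinates so that the large singular values of $W$ are capped:

$$K=\theta I+\gamma^2WW^\top,\quad V=K^{-1/2}W,\quad M_i=I+V\Sigma_iV^\top,\quad T=\gamma(VV^\top)^{1/2}.$$

Then $\gamma Vz_j=t_ju_j$, where $t_j=\gamma\sigma_j/\sqrt{\theta+\gamma^2\sigma_j^2}$ are the eigenvalues of $T$. They satisfy $t_j\le1$ and $\sum_{j\le r}t_j\le\varphi$. Also,

$$K^{1/2}M_0K^{1/2}=K+C_0,\qquad K^{1/2}M_3K^{1/2}=\theta I+WAW^\top. \tag{6}$$

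We measure $Y=M_2-M_1=V\Delta V^\top$ in two ways:

$$\eta=\|M_1^{-1/2}YM_1^{-1/2}\|_{(r)},\qquad\chi=\|M_1^{-1/4}YM_1^{-1/4}\|_F .$$

The first quantity controls moderate relative errors. The second controls the directions in which the sample is wrong by more than a factor of two. Together they replace a bound in the spectral norm, which would cost a logarithm.

**Lemma 1.** We have $(\mathbb E\eta^2)^{1/2}\le5\sum_{j\le r}t_j$ and $\mathbb E\chi^2\le12\sum_{j\le r}t_j^2$.

*Proof.* Let $D=I-M_1^{-1}$ and $d_j=u_j^\top Du_j\in[0,1]$. Since $K\succeq\theta I$, we have $\lambda_j(D)\le\min\{1,\lambda_j(C_1)/\theta\}$. Therefore $\sum_jd_j\le h+\ell/\theta\le2r$.

Put $\Gamma_1=V^\top M_1^{-1}V$ and $\Gamma_2=V^\top M_1^{-1/2}V$. From $V\Sigma_1V^\top=M_1-I$ we get

$$\Gamma_1\Sigma_1\Gamma_1=V^\top M_1^{-1}DV\preceq V^\top DV=\Gamma_2\Sigma_1\Gamma_2 .$$

By (5), for $p=1,2$,

$$\mathbb E\|\Delta\Gamma_pz_j\|^2\le\delta^2z_j^\top V^\top DVz_j=4t_j^2d_j. \tag{7}$$

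The symmetric matrix $M_1^{-1/2}YM_1^{-1/2}$ has the same nonzero eigenvalues as $\Delta\Gamma_1$. Weyl's majorant theorem gives

$$\eta\le\|\Delta\Gamma_1\|_{(r)}\le\sum_{j\le r}\|\Delta\Gamma_1z_j\|+\Big(r\sum_{j>r}\|\Delta\Gamma_1z_j\|^2\Big)^{1/2}.$$

By (7) and Minkowski's inequality,

$$(\mathbb E\eta^2)^{1/2}\le2\sum_{j\le r}t_j+2\sqrt2\,rt_{r+1}\le5\sum_{j\le r}t_j.$$

Finally, $\chi^2=\operatorname{tr}\big((\Delta\Gamma_2)^2\big)\le\|\Delta\Gamma_2\|_F^2$. Hence $\mathbb E\chi^2\le4\sum_{j\le r}t_j^2+8rt_{r+1}^2$. ∎

**Lemma 2.** Let $H=M_1+M_2$ and $J=H^{-1/2}(M_0-M_3-T^2)H^{-1/2}$. Then

$$\|J\|_2\lesssim1,\qquad\|J\|_{(r)}\lesssim\varphi+\eta .$$

Moreover, there are an absolute constant $c_1$ and matrices $D_0,D_3\succeq0$ such that $H\preceq c_1M_i+D_i$ and $\operatorname{tr}D_i\le\chi^2$ for $i=0,3$.

*Proof.* Let $(i,i')$ be $(0,1)$ or $(3,2)$. For every $v$,

$$\big|\,\|V^\top v\|_{\Sigma_i}-\|V^\top v\|_{\Sigma_{i'}}\big|\le5\|Tv\|\le5\|v\| .$$

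Thus each of $M_i,M_{i'}$ is at most an absolute constant times the other in the semidefinite order. Since $T^2\preceq I\preceq H$, this gives $\|J\|_2\lesssim1$.

The same display gives $|v^\top(M_i-M_{i'})v|\lesssim\|Tv\|\,\|v\|_H$. By the Courant–Fischer principle,

$$\lambda_j\big(\pm H^{-1/2}(M_i-M_{i'})H^{-1/2}\big)\lesssim s_j(TH^{-1/2})\le t_j .$$

So $M_0-M_1$, $M_2-M_3$ and $T^2$ each contribute $O(\varphi)$ to $\|J\|_{(r)}$. The remaining term $M_1-M_2$ contributes at most $\eta$, because $H\succeq M_1$.

Now let $F$ be an orthogonal projector and $a=\operatorname{tr}(M_1F)$. Then

$$\|M_1^{1/4}FM_1^{1/4}\|_F^2=\operatorname{tr}\big((M_1^{1/2}F)^2\big)\le a,$$

so $|\langle Y,F\rangle|\le\chi\sqrt a$. It follows that

$$\langle M_2-2M_1,F\rangle\le\chi\sqrt a-a\le\chi^2,\qquad\langle M_1-2M_2,F\rangle\le2\chi\sqrt a-a\le\chi^2 .$$

Hence $D_0=(M_2-2M_1)_+$ and $D_3=(M_1-2M_2)_+$ have trace at most $\chi^2$. We have $H\preceq3M_1+D_0$ and $H\preceq3M_2+D_3$. Comparing $M_1$ with $M_0$ and $M_2$ with $M_3$ finishes the proof. ∎

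Let $\Pi$ project onto the orthogonal complement of the span of $u_1,\dots,u_q$ and $h$ leading eigenvectors of $C_1$. Put $\tau=\operatorname{tr}(\Pi C_2\Pi)/\ell$.

**Lemma 3.** We have $\lambda_{r-q+1}(C_0)\le10\theta$ and $\lambda_{r+1}(WAW^\top)\le8\theta(1+\tau)$. Moreover, $\mathbb E\tau\le1$, $\mathbb E\tau^2\le2$ and $\mathbb E[\tau\chi^2]\le2\,\mathbb E\chi^2$.

*Proof.* By construction and (4), $\operatorname{tr}(\Pi C_1\Pi)\le\ell$ and $\delta^2\|\Pi W\|_2^2\le\theta$. The bounds on $d$ give $\Sigma_0\preceq2\Sigma_1+2\delta^2I$ and $A\preceq2\Sigma_2+8\delta^2I$. Take $i=r-h-2q+1\ge r/4$. Interlacing gives

$$\lambda_{r-q+1}(C_0)\le\lambda_i(\Pi C_0\Pi)\le2\ell/i+2\theta\le10\theta .$$

In the same way, $\lambda_{r-q+1}(WAW^\top)\le2\ell\tau/i+8\theta\le8\theta(1+\tau)$.

Write $\tau=\sum_p\tau_p$, where $\tau_p=\|\Pi WX_p\|_F^2/(N\ell)\in[0,1]$. These terms are independent and $\mathbb E\tau\le1$, so $\mathbb E\tau^2\le2$.

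Similarly, $\chi^2=\|\sum_p\xi_p\|_F^2$, where $\xi_p$ is a centered function of $X_p$. If $p'\ne p''$, then $\mathbb E[\tau_p\langle\xi_{p'},\xi_{p''}\rangle]=0$, because one of $p',p''$ differs from both other indices. Therefore

$$\mathbb E[\tau\chi^2]=\sum_p\mathbb E\big[\tau\|\xi_p\|_F^2\big]\le(1+\mathbb E\tau)\sum_p\mathbb E\|\xi_p\|_F^2\le2\,\mathbb E\chi^2 .\qquad∎$$

**Proof of Theorem 1(a).** We first build a nearly optimal projector that keeps the strongly amplified directions. Let $b$ be the number of indices with $\delta\sigma_j>\sqrt\theta$. Then $b\le q$ by (4), and $b\le\varphi$. Choose an orthogonal projector $P$ of rank $r$ whose range contains $u_1,\dots,u_b$ and $r-b$ leading eigenvectors of $C_0$. For $Q=I-P$, Lemma 3 gives

$$\langle C_0,Q\rangle\le\operatorname{opt}_r(\Sigma)+10\theta\varphi,\qquad\|Q(K+C_0)Q\|_2\le12\theta. \tag{8}$$

Put $\widehat Q=I-P_A$ and $\kappa=12(1+\tau)$. Define

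$$F=\theta^{-1}K^{1/2}QK^{1/2},\qquad Z=H^{1/2}FH^{1/2},$$

and define $\widehat F,\widehat Z$ in the same way from $\widehat Q$. The choice of $P_A$ gives $\langle WAW^\top,\widehat Q-Q\rangle\le0$. By (6), $C_0-WAW^\top=K^{1/2}(M_0-M_3-T^2)K^{1/2}$. Consequently,

$$\langle C_0,\widehat Q-Q\rangle\le\langle C_0-WAW^\top,\widehat Q-Q\rangle=\theta\,\langle J,\widehat Z-Z\rangle. \tag{9}$$

The matrix $F^{1/2}M_0F^{1/2}$ has the same eigenvalues as $\theta^{-1}Q(K+C_0)Q$, so its norm is at most $\kappa$. By (6) and Lemma 3, the same bound holds for $\widehat F^{1/2}M_3\widehat F^{1/2}$. Since $M_i\succeq I$, we also have $\|F\|_2,\|\widehat F\|_2\le\kappa$.

The matrix $Z$ has the same eigenvalues as $F^{1/2}HF^{1/2}$, and Lemma 2 gives

$$F^{1/2}HF^{1/2}\preceq c_1\kappa I+F^{1/2}D_0F^{1/2}.$$

Hence $\operatorname{tr}(Z-c_1\kappa I)_+\le\kappa\chi^2$. The same holds for $\widehat Z$, using $D_3$. Since $-Z\preceq\widehat Z-Z\preceq\widehat Z$,

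$$\sum_j\big(s_j(\widehat Z-Z)-c_1\kappa\big)_+\le2\kappa\chi^2 .$$

The rank of $\widehat Z-Z$ is at most $2r$. Von Neumann's inequality now yields

$$\langle J,\widehat Z-Z\rangle\le2c_1\kappa\|J\|_{(r)}+2\kappa\chi^2\|J\|_2 .$$

Combining this with (8), (9) and Lemma 2, we obtain

$$\mathcal E_\Sigma(W_A)\lesssim\theta(1+\tau)(\varphi+\eta+\chi^2).$$

Take expectations using Lemmas 1 and 3, with the Cauchy–Schwarz inequality for $\mathbb E[\tau\eta]$:

$$\mathbb E\,\mathcal E_\Sigma(W_A)\lesssim\theta\Big(\varphi+\sum_{j\le r}t_j+\sum_{j\le r}t_j^2\Big). \tag{10}$$

Since $t_j\le1$, the right-hand side is at most $3\theta\varphi=3\Phi$. ∎

## C Proofs of the Lower Bounds

Fix $1\le s\le r$, $0<\theta\le\zeta_{r+s}/3$ and $\varepsilon_1,\dots,\varepsilon_s\in[0,1/2]$. For $\omega\in\{-1,1\}^s$, put

$$\Sigma_\omega=\sum_{j\le r+s}c_j\sigma_j^{-2}z_jz_j^\top,\qquad c_j=\begin{cases}\theta(1+\omega_j\varepsilon_j),&j\le s,\\ \theta,&j>s.\end{cases}$$

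Let $\overline\Sigma$ be the same matrix with every $c_j=\theta$. All these matrices have trace at most $B^2/2$. Each is the covariance of a single activation that equals $Bz_j$ with probability $c_j/(B^2\sigma_j^2)$ and is zero otherwise.

**Lemma 4.** Suppose that changing one coordinate of $\omega$ changes the law of a method's observation by at most $1/2$ in total variation. Then

$$\max_\omega\mathbb E\,\mathcal E_{\Sigma_\omega}(\widehat W)\ge\frac\theta4\sum_{j\le s}\varepsilon_j.$$

*Proof.* Let $P$ project onto the range of $\widehat W$, and put $\pi_j=u_j^\top Pu_j$. Then $\pi_j\in[0,1]$, $\sum_j\pi_j\le r$, and

$$L_{\Sigma_\omega}(\widehat W)\ge L_{\Sigma_\omega}(PW)=\sum_jc_j(1-\pi_j).$$

The $r$ largest numbers $c_j$ sum to $r\theta+\theta\sum_{\omega_j=1}\varepsilon_j$, while $\sum_jc_j\pi_j\le r\theta+\theta\sum_{j\le s}\omega_j\varepsilon_j\pi_j$. Thus

$$\mathcal E_{\Sigma_\omega}(\widehat W)\ge\theta\sum_{j\le s}\varepsilon_j\,\big|\pi_j-\mathbf 1\{\omega_j=1\}\big| .$$

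Flipping $\omega_j$ changes $\mathbb E\pi_j$ by at most $1/2$. So the expectation of the $j$-th absolute value, averaged over uniform $\omega$, is at least $1/4$. ∎

We apply the lemma in three ways.

**Sampling.** Use $\Sigma_\omega$ for both calibration and testing, with $\varepsilon_j=\frac18\min\{1,B\sigma_j/\sqrt{N\theta}\}$. Put $p=\theta/(B^2\sigma_j^2)\le1$. Flipping $\omega_j$ moves mass $2\varepsilon_jp$ between two outcomes whose probabilities are at least $p/2$ and $1/2$. The chi-square divergence for one observation is therefore at most $16\varepsilon_j^2p\le1/(4N)$. The Kullback–Leibler divergence for $N$ observations is then at most $1/4$, and Pinsker's inequality bounds the total variation by $1/\sqrt8$ [14, Section 2.4].

**Change of context.** Calibrate on $\overline\Sigma$ and test on $\Sigma_\omega$, with $\varepsilon_j=\frac12\min\{1,\rho\sigma_j/\sqrt\theta\}$. The observation does not depend on $\omega$, and

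$$d(\Sigma_\omega,\overline\Sigma)\le\|\Sigma_\omega^{1/2}-\overline\Sigma^{1/2}\|_2\le\max_j\sqrt\theta\,\varepsilon_j/\sigma_j\le\rho .$$

**Rounded Gram matrix.** Supply $G=\overline\Sigma$ for every $\omega$, with $\varepsilon_j=\frac12\min\{1,\varepsilon_mB^2\sigma_j^2/\theta\}$. Then $\|G-\Sigma_\omega\|_2\le\varepsilon_mB^2$.

For Theorem 1(b) and Proposition 1(b), take $s=r$ and $\theta=\ell/(6r)$. This is allowed because $\zeta_{2r}\ge B^2\sigma_{2r}^2/(2r)\ge\ell/(2r)$. We have $\sum_jc_j\le\ell$, so the distributions belong to the required class. Also $\operatorname{opt}_r(\Sigma_\omega)\ge r\theta/2=\ell/12$. Theorem 1(b) follows from the first construction if $\delta=B/\sqrt N$ and from the second if $\delta=\rho$. The third construction proves Proposition 1(b).

For the lower bound in Theorem 2, use the first construction with $\theta=\zeta_{r+s}/3$ and maximize over $s$. ∎

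## D Proof of the Upper Bound for Arbitrary Bounded Distributions

Put $\Lambda=\log(2nN)$, $g=\sqrt\mu$, $A=\widehat\Sigma+\mu I$, $C=W\Sigma W^\top$ and $\widehat C=WAW^\top$.

**Lemma 5.** We have $\mathbb P\big(d(\Sigma,\widehat\Sigma)>g\big)\le N^{-2}$.

*Proof.* Since $d(\Sigma,\widehat\Sigma)\le B$, we may assume $g<B$. Consider the scales $a=2^pg^2\le2B^2$ with integer $p\ge0$. There are at most $2N$ of them. At each scale, apply the Bernstein inequality to

$$(\Sigma+aI)^{-1/2}(\widehat\Sigma-\Sigma)(\Sigma+aI)^{-1/2},$$

with $b=\nu=B^2/(aN)$ and $x=g/(3\sqrt a)$. The total failure probability is at most $4nNe^{-4\Lambda}\le N^{-2}$.

Outside this event, take a unit vector $v$, put $w=\|v\|_\Sigma$, and choose the smallest scale $a\ge w^2$. Then $\big|\|v\|_{\widehat\Sigma}^2-w^2\big|\le x(w^2+a)$. If $p=0$, this is at most $g^2$. If $p\ge1$, then $a<2w^2$ and it is at most $gw$. In both cases $\big|\|v\|_{\widehat\Sigma}-w\big|\le g$. ∎

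**Lemma 6.** For $1\le s\le r$, both $\lambda_{r+s}(C)$ and $\lambda_{r+s}(\widehat C)$ are at most $\vartheta_s=217\Lambda\zeta_{r+s}$.

*Proof.* Put $i=r+s$ and suppose $\lambda_i(\widehat C)>0$. Let $U$ contain $i$ leading eigenvectors of $\widehat C$, and let $y_1,\dots,y_i$ be the right singular vectors of $U^\top W$. Since $U^\top\widehat CU\succeq\lambda_i(\widehat C)I$ and $s_j(U^\top W)\le\sigma_j$, we have $\lambda_i(\widehat C)\sigma_j^{-2}\le y_j^\top Ay_j$. Summing gives

$$\lambda_i(\widehat C)\sum_{j\le i}\sigma_j^{-2}\le B^2+2r\mu\le217\Lambda B^2 .$$

The same argument applies to $C$. ∎

**Proof of the upper bound in Theorem 2.** For every sample,

$$\mathcal E_\Sigma(W_A)\le B^2\|(I-P_A)W\|_2^2\le B^2\lambda_{r+1}(\widehat C)/\mu\lesssim N\zeta_{r+1}.$$

Since $\Psi\ge\zeta_{r+1}/\sqrt N$, the exceptional event of Lemma 5 contributes $O(\Psi)$. Assume from now on that $d(\Sigma,\widehat\Sigma)\le g$.

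Let $\mathcal S$ be the sum of the ranges of $P_A$ and $P_\Sigma$, and replace $W$ by its orthogonal projection onto $\mathcal S$. Both projectors remain leading eigenprojectors, and the excess error $\langle C,P_\Sigma-P_A\rangle$ is unchanged. No singular value of $W$ and no eigenvalue of $C$ or $\widehat C$ increases. We keep the original numbers $\sigma_j$ and $\vartheta_s$ as upper bounds, and we add zero rows so that $m\ge4r$.

Let $v_{r+1},v_{r+2},\dots$ be the discarded eigenvectors of $\widehat C$ in decreasing order of eigenvalue, with those in $\mathcal S$ first. Then

$$\mathcal E_\Sigma(W_A)=\sum_{i>r}v_i^\top(C-\widehat C)v_i+\sum_{i>r}\big(\lambda_i(\widehat C)-\lambda_i(C)\big),$$

and all terms with $i>2r$ vanish. Split the indices into blocks $I_s=\{r+s,\dots,r+2s-1\}$, where $s\le r$ is a power of two. We show that each block of each sum is at most a constant times

$$\Psi_s=\sum_{j\le s}\min\{\vartheta_s,g\sigma_j\sqrt{\vartheta_s}\}\lesssim\Lambda\Psi .$$

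There are $O(\log(2r))$ blocks, so this will prove the theorem.

*The first sum.* For every $v$, we have $\|v\|_C\le\|v\|_{\widehat C}+g\|W^\top v\|$ and $g\|W^\top v\|\le\|v\|_{\widehat C}$. Hence

$$v^\top(C-\widehat C)v\le3g\|W^\top v\|\,\|v\|_{\widehat C}.$$

Unit vectors in the span of $\{v_i:i\in I_s\}$ satisfy $\|v\|_{\widehat C}\le\sqrt{\vartheta_s}$. Compute the trace of $C-\widehat C$ on this span in an orthonormal eigenbasis of the compression of $WW^\top$. By interlacing, the $j$-th basis vector has $\|W^\top v\|\le\sigma_j$. The block is therefore at most $3\Psi_s$.

*The second sum.* Let $b$ count the indices $j\le s$ with $g\sigma_j>\sqrt{\vartheta_s}$. If $b=s$, the block is at most $s\vartheta_s=\Psi_s$.

Otherwise, remove the $b$ leading singular components from $W$. Call the result $W_\circ$, and define $C_\circ$ and $\widehat C_\circ$ from it. Interlacing gives

$$\sum_{i\in I_s}\big(\lambda_i(\widehat C)-\lambda_i(C)\big)\le b\vartheta_s+\sum_{i\in I_s}\big(\lambda_i(\widehat C_\circ)-\lambda_i(C_\circ)\big).$$

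Choose an $s$-dimensional subspace that lies in the span of the first $r+2s-1$ eigenvectors of $\widehat C_\circ$ and is orthogonal to the first $r+s-1$ eigenvectors of $C_\circ$. By Ky Fan's principle, the last sum is at most the trace of $\widehat C_\circ-C_\circ$ on this subspace. Its unit vectors satisfy

$$\|v\|_{C_\circ}\le\sqrt{\vartheta_s},\qquad\|v\|_{\widehat C_\circ}\le\|v\|_{C_\circ}+2g\|W_\circ^\top v\| .$$

As before, the subspace has an orthonormal basis whose $j$-th vector satisfies $g\|W_\circ^\top v\|\le g\sigma_{b+j}\le\sqrt{\vartheta_s}$. The trace is thus at most $8\sum_{j\le s}g\sigma_{b+j}\sqrt{\vartheta_s}\le8\Psi_s$, and the block is at most $9\Psi_s$. ∎

## E Proofs for the Unregularized Problem

**Upper bound in Theorem 3.** Repeat Appendix B with $K=\theta I$, $\Sigma_0=\Sigma_1$ and $\Sigma_3=\Sigma_2=A=\widehat\Sigma$, and omit the term $T^2$ from $J$. The identities in (6) and (9) remain valid.

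Now $t_j=\gamma\sigma_j/\sqrt\theta$ may exceed one. Lemmas 1 and 3 do not use $t_j\le1$. In Lemma 2, the bounds on $t_j$ were needed only for $M_0-M_1$, $M_2-M_3$ and $T^2$, all of which are now absent. Hence (10) still holds. Since $t_j\le\min\{1,t_j\}+t_j^2$, it gives

$$\mathcal R_\ell(W_{\widehat\Sigma})\lesssim\Phi+\delta^2\sum_{j\le r}\sigma_j^2 .$$

**Lower bound in Theorem 3.** The term $\Phi$ comes from Theorem 1(b). For the other term, let a single activation equal $Bz_j$ with probability $1/N$ for each $j\le h$. With the remaining probability, which is at least $3/4$, draw it uniformly from the sphere of radius $a$ in $\operatorname{span}(z_{r+1},\dots,z_{2r})$. Then $\operatorname{opt}_r(\Sigma)\le\operatorname{opt}_h(\Sigma)\le a^2\sigma_1^2$, so the distribution lies in $\mathcal D(\ell)$ for small $a$.

Fix $j\le h$. The vector $Bz_j$ is absent from the sample with probability $(1-1/N)^N\ge1/4$. Conditionally on this, at least $N/2\ge r$ observations come from the sphere with probability at least $1/2$.

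When both events occur, $W\widehat\Sigma^{\alpha/2}$ almost surely has rank at least $r$, and its range is orthogonal to $u_j$. Each of its best rank-$r$ approximations has rank exactly $r$ and has columns in that range. So every minimizer $W'$ of $L_{\widehat\Sigma^\alpha}$ has range orthogonal to $u_j$, which gives $\|(W-W')z_j\|\ge\sigma_j$. Summing over $j$,

$$\mathbb E\,\mathcal E_\Sigma(W')\ge\frac{B^2}{8N}\sum_{j\le h}\sigma_j^2-a^2\sigma_1^2 .$$

Since $h\ge r/3$, we have $\sum_{j\le h}\sigma_j^2\ge\frac13\sum_{j\le r}\sigma_j^2$. Letting $a\to0$ completes the proof. ∎

## F Examples

In both examples, $\rho=0$.

**Example F.1 (A polynomial saving in data).** Let $\sigma_j=j^{-p}$ for a fixed $p>1$. Take $\ell=B^2\sigma_{2r}^2$ and $1/r\le\varepsilon\le1/16$. Up to constants depending on $p$, Corollary 1 gives $N_\varepsilon=r\varepsilon^{-2p}$. By the lower bound in Appendix E, an unregularized method with $N\ge2r$ has risk at most $\varepsilon\ell$ only if $N$ is at least of order $r^{2p}/\varepsilon$. At fixed accuracy, the penalty lowers the requirement from order $r^{2p}$ to order $r$.

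**Example F.2 (The order of $\mu$ is necessary).** Let $r=8$, $B=1$, $\ell=1/2$, $\theta=1/16$ and $W=\operatorname{diag}(a,1,\dots,1)\in\mathbb R^{16\times16}$. Let $S$ be $\theta$ times the projector onto the last eight coordinates. Take $\mu=\beta/N$ with $\beta$ fixed and $N$ large.

First let $\beta>2$, $a^2=2\theta/\mu$ and $X_iX_i^\top=S$. The method keeps the unused first coordinate, and its excess error is $\theta$. The minimax risk has order $\Phi=\theta\sqrt{2/\beta}+O(N^{-1/2})$.

Next let $\beta<1/2$ and $a^2=\theta/\mu$. Let $X_iX_i^\top$ equal $S+\frac12e_1e_1^\top$ with probability $1/N$, and $S$ otherwise. With probability at least $1/4$, the first coordinate is never observed and is discarded. The expected excess error is thus at least $\frac\theta4\big(\frac1{2\beta}-1\big)$, whereas $\Phi\le8\theta$.

The worst ratio to the minimax risk therefore diverges both as $\beta\to\infty$ and as $\beta\to0$.
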